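# Global Convergence of the Concave-Convex Procedure on Wide Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The concave-convex procedure (CCCP), which for sum-product networks (SPNs) coincides with EM, is known to have stationary limit points. We show that width turns this guarantee into global optimality. Take any complete and decomposable SPN and any data set, and join $K$ copies of the network, with independent uniformly random weights, under one sum node. With probability $1-O(e^{-cK})$, the log-likelihood of unmodified CCCP converges to its exact global maximum. The error after $k$ iterations is $O(k^{-\beta})$ for some $\beta>1$, uniformly in $K$. For factorized copies and almost every positive data distribution we prove more: the initial weights may have any density, however concentrated, the failure probability decays faster than every exponential, and all weights converge linearly. An example shows that the exponential bound cannot be improved in general.

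## 1 Introduction

Sum-product networks represent a distribution by a circuit in which marginals can be evaluated exactly [17]. Fitting their weights by maximum likelihood is a nonconvex problem. Zhao, Poupart and Gordon [23] expanded an SPN into a mixture of induced trees and derived a closed-form CCCP update, which agrees with the EM update of Peharz [15]. Their convergence theorem states that the likelihood values converge and that all limit points are stationary. It gives no rate, does not show that the weights converge, and allows the limit to be far from optimal. Kunstner et al. [10] later bounded the rate at which EM approaches stationarity, and Trapp et al. [19] showed that depth accelerates gradient training of SPNs. Neither result determines the quality of the limit.

Global guarantees exist for other over-parameterized models. For population Gaussian mixtures, they cover gradient EM with well-separated components [24] and EM in one dimension [2]. Chizat and Bach [5] and Yan et al. [22] proved that certain infinite-width gradient dynamics are globally optimal if they converge. Wang et al. [21] recently removed the convergence assumption of [22] using an analytic gradient inequality. These infinite-width optimality results require a widely spread initialization. We know of no global guarantee for EM on general SPNs.

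In this paper we study SPNs whose root mixes $K$ randomly initialized copies of a given network, a design related to the repetitions of random SPNs [16]. We strengthen the conclusion of [23] in three ways.

- For every network and data set, CCCP attains the global maximum in the limit, except with probability exponentially small in $K$. The rate does not depend on $K$ (Theorem 5). We assume neither separation, nor convergence of the iterates, nor a positive lower bound on the weights.
- For factorized copies, that is, latent class models, no spread is needed. Any initial density suffices for almost every positive data distribution, and for an explicit class of data sets that includes all data on two variables (Theorem 6).
- For every network with indicator leaves and almost every data distribution on its support, the weights of successful runs converge linearly to a positive global maximizer (Theorem 7).

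The constants depend on the network, the data and the initial law, and we do not compute them. Section 4 shows that the required width can be exponential in the size of one copy. All results concern the training likelihood.

## 2 Background

### 2.1 Sum-Product Networks

An SPN $\mathcal S$ over $X_1,\dots,X_N$ is a rooted DAG of weighted sum nodes, product nodes and leaves. Each leaf is a fixed univariate distribution, for example an indicator. A trainable categorical leaf is represented by a sum node over indicators. We always assume that $\mathcal S$ is *complete* (the children of a sum node involve the same variables) and *decomposable* (the children of a product node involve disjoint sets of variables).

Let $D$ be the number of sum edges. Let $\mathcal W\subset\mathbb R^D$ be the set of nonnegative weights that add up to one at each sum node. An *induced tree* $T$ is obtained by descending from the root, keeping one edge at each sum node and all edges at each product node. It is shown in [23] that $T$ is a tree with one leaf per variable, and that the network computes

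$$f(x\mid w)=\sum_T P_w(T)\,\ell_x(T),\qquad P_w(T)=\prod_{\text{sum edges }e\in T}w_e, \tag{1}$$

where $\ell_x(T)\ge0$ is the product of the leaves of $T$ evaluated at $x$. For $w\in\mathcal W$, the vector $P_w$ belongs to the simplex $\Delta$ of distributions over induced trees.

The data form a set $\mathcal D$ of $m$ instances with frequencies $u_x>0$, where $\sum_xu_x=1$. Entries may be missing, in which case the corresponding leaves evaluate to one. We assume that each instance has $\ell_x(T)>0$ for some $T$.

**Definition 1 (Replicated SPN).** The network $\mathcal S^{[K]}$ is a sum node with weights $\pi_1,\dots,\pi_K$ whose children are disjoint copies of $\mathcal S$ with weights $w_1,\dots,w_K\in\mathcal W$. Its log-likelihood is

$$L=\sum_{x\in\mathcal D}u_x\log p_x,\qquad p_x=\sum_{a=1}^K\pi_af(x\mid w_a).$$

By (1), $L$ is at most

$$L^*=\max_{R\in\Delta}\ \sum_{x\in\mathcal D}u_x\log \mathbb E_R[\ell_x]. \tag{2}$$

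By Carathéodory's theorem, some maximizer uses at most $m+1$ trees. Hence $L^*$ is the global maximum of $L$ whenever $K\ge m+1$.

### 2.2 The Concave-Convex Procedure

Put $r_x=u_x/p_x$ and $g(w)=\sum_xr_xf(x\mid w)$. On $\mathcal S^{[K]}$, the update of [23] reads

$$\pi_a'=\pi_a\,g(w_a),\qquad w'_{a,ij}\ \propto\ w_{a,ij}\,\frac{\partial g}{\partial w_{ij}}(w_a). \tag{3}$$

Here $r$ is held fixed in the derivative, and the normalization is over the children $j$ of sum node $i$. A node at which all terms vanish keeps its weights. We write $L^{(k)}$ for the log-likelihood after $k$ updates.

**Definition 2 (Random initialization).** Let $\sigma$ be a probability law on $(0,1]\times\mathcal W$. Draw $(\xi_a,w_a)$, $a=1,\dots,K$, independently from $\sigma$, and set $\pi_a=\xi_a/\sum_b\xi_b$. We say that $\sigma$ *reaches* a tree $T$ if $\Pr[P_w(T)>1-\epsilon]>0$ for every $\epsilon>0$.

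Independent Dirichlet weights reach every tree, as do softmax weights with independent Gaussian logits. Drawing all weights of $\mathcal S^{[K]}$ uniformly from $(0,1)$ and passing to the equivalent normalized network also fits the definition and reaches every tree. In that case $\xi_a$ absorbs the partition function of copy $a$. An initial point with $L=-\infty$ is counted as a failure.

### 2.3 Standard Tools

We use the following published results.

- **Łojasiewicz inequality** [13]. If $F$ is real-analytic near a point $z$ of a real-analytic submanifold of Euclidean space, then $\|\nabla F\|\ge c|F-F(z)|^\theta$ near $z$, for some $c>0$ and $\theta\in(0,1)$.
- **Carathéodory's theorem.** The mean of a probability measure on a compact subset of $\mathbb R^d$ is a convex combination of $d+1$ points of that subset.
- **Sanov's theorem** [6]. Let $\hat\sigma_K$ be the empirical measure of $K$ independent draws from a law $\sigma$ on a compact metric space. The sublevel sets of $\mathrm{KL}(\cdot\|\sigma)$ are weakly compact, and every weakly closed set $F$ satisfies $\limsup_K K^{-1}\log\Pr[\hat\sigma_K\in F]\le-\inf_F\mathrm{KL}(\cdot\|\sigma)$.
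- **Sard's theorem** [14]. The critical values of a smooth map between manifolds form a null set.
- **Semialgebraic choice** [20]. A coordinate projection of a semialgebraic set is either null or contains an open ball over which the projection has a $C^1$ section.

## 3 Global Convergence on Wide Networks

We first describe CCCP in a form that does not mention $K$. We then bound its progress uniformly in $K$ and deduce the convergence theorems. Proofs are given in the appendices.

### 3.1 CCCP as a Map on Mixing Measures

Let $\mathcal M=\{P_w:w\in\mathcal W\}$, a compact subset of $\Delta$. For $Q\in\Delta$, write $Q[e]$ and $Q[v]$ for the probabilities that a tree drawn from $Q$ contains the edge $e$ or the node $v$.

**Lemma 1.** *For each $Q\in\Delta$ there is a unique $\Pi Q\in\mathcal M$ with $(\Pi Q)[e]=Q[e]$ for all sum edges $e$. The map $\Pi$ is continuous, and $Q\ll\Pi Q$. If $P\in\mathcal M$ and $Q\ll P$, then*

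$$\mathbb E_Q\log(\Pi Q/P)=\mathrm{KL}(\Pi Q\,\|\,P).$$

For a positive vector $r$ and $P\in\mathcal M$, define

$$\rho_r(T)=\sum_xr_x\ell_x(T),\qquad g_r(P)=\mathbb E_P[\rho_r],\qquad B_rP=\Pi\!\left(\frac{P\rho_r}{g_r(P)}\right),$$

with $B_rP=P$ when $g_r(P)=0$.

A probability measure $\mu$ on $\mathcal M$ has fitted values $p_x(\mu)=\int\mathbb E_P[\ell_x]\,d\mu(P)$. Let $\Omega$ be the set of measures whose fitted values are all positive, with the weak topology. For $\mu\in\Omega$, define $L(\mu)$ and $r=r(\mu)$ from the fitted values as before, and define $\Phi\mu$ by

$$\int\varphi\,d(\Phi\mu)=\int g_r(P)\,\varphi(B_rP)\,d\mu(P). \tag{4}$$

This is a probability measure, since $\int g_r\,d\mu=\sum_xr_xp_x=1$.

**Lemma 2.** *The map $\Phi:\Omega\to\Omega$ is continuous, and on measures $\sum_a\pi_a\delta_{P_{w_a}}$ it agrees with (3). Moreover $g_r(B_rP)\ge g_r(P)$, and*

$$L(\Phi\mu)-L(\mu)\ \ge\ H(\mu)^2:=\int\sum_T\Big(\sqrt{g_r(P)\,(B_rP)(T)}-\sqrt{P(T)}\Big)^2d\mu(P). \tag{5}$$

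**Remark.** The two inequalities are versions of the Baum–Eagon inequality [3] and of the usual EM bound [7, 10]. We work with $P_w$ because the weight update can be discontinuous where a node stops being visited, whereas (4) remains continuous there.

### 3.2 Progress Independent of the Width

**Proposition 3.** *For every $\lambda<L^*$ there are a finite set $\mathcal C$ containing $L^*$ and constants $c>0$, $\alpha\in(1,2)$ such that*

$$H(\mu)^2\ge c\,\operatorname{dist}(L(\mu),\mathcal C)^\alpha\qquad\text{for all }\mu\in\Omega\text{ with }L(\mu)\ge\lambda.$$

**Corollary 4.** *(a) Every $\mu\in\Omega$ satisfies $\sum_kH(\Phi^k\mu)<\infty$.*

*(b) There are $\delta,C>0$ and $\beta>1$, depending only on $\mathcal S$ and the data, such that $L(\mu)>L^*-\delta$ implies $L^*-L(\Phi^k\mu)\le Ck^{-\beta}$ for all $k\ge1$.*

**Remark.** The proof replaces $\mu$ by a measure with $m+2$ atoms, in the spirit of Lindsay [12], and applies the Łojasiewicz inequality to the square roots of the weights. The passage from such an inequality to summable steps is standard [1]. Related arguments treat boundary limits of Bregman methods [4] and iterations on measures [21]. Part (b) is what gives exact optimality at finite width: one threshold $L^*-\delta$ serves for every $K$.

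### 3.3 Convergence to the Global Maximum

**Theorem 5.** *Let $\mathcal S$ be any complete and decomposable SPN, and let $C$ and $\beta>1$ be as in Corollary 4. Suppose that $\sigma$ reaches every tree in the support of some maximizer of (2). Then there are $c,C'>0$ and $k_0\in\mathbb N$ such that, for every $K$, with probability at least $1-C'e^{-cK}$, CCCP on $\mathcal S^{[K]}$ satisfies*

$$0\le L^*-L^{(k_0+k)}\le Ck^{-\beta}\qquad\text{for all }k\ge1.$$

**Remark.** The hypothesis holds for all the initializations listed after Definition 2. The proof adapts the escape argument of Chizat and Bach [5]: at a suboptimal limit, some group of copies would gain mass forever. Corollary 4(a) supplies the convergence that this argument needs.

### 3.4 Arbitrarily Concentrated Initializations

Theorem 5 relies on rare copies that start close to a single tree. At the other extreme, identical copies remain identical forever [18]. For factorized copies, we show that an arbitrarily small random perturbation is enough.

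Call $\mathcal S$ *factorized* if it is a product of $N$ sum nodes, the $n$th having as children the indicators of the finitely many values of $X_n$. Let $\mathcal X$ be the set of complete assignments.

**Theorem 6.** *Let $\mathcal S$ be factorized. There is a null subset $\mathcal N$ of the simplex of distributions on $\mathcal X$ with the following property. Suppose that $\mathcal D\subseteq\mathcal X$ and that either*

1. *$\mathcal D=\mathcal X$ and $u\notin\mathcal N$; or*
2. *every distribution supported in $\mathcal D$ under which the variables are pairwise independent is a product distribution.*

*If the law of $w$ under $\sigma$ has a density on $\mathcal W$, then the conclusion of Theorem 5 holds for every $c>0$, with $C'$ and $k_0$ depending on $c$.*

**Remark.** The density may be supported in an arbitrarily small ball anywhere in $\mathcal W$. Condition 2 always holds for $N=2$, the model of probabilistic latent semantic analysis [8].

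Condition 2 also holds if any two instances differ in at least $m$ variables. Indeed, $d$ nonconstant pairwise independent variables, together with the constant function, yield $d+1$ orthogonal nonzero functions. They therefore need $d+1$ support points, so here only point masses qualify.

The proof shows that almost every surviving copy converges to a point where its posterior is pairwise independent. This step adapts a trace argument of Kleinberg, Piliouras and Tardos [9], and the saddle avoidance argument of Lee et al. [11], to a time-varying map. A separate geometric argument shows that, for almost every $u$, such copies cannot form a suboptimal limit.

### 3.5 Linear Convergence of the Weights

Let $y^{(k)}$ be the vector of logarithms of all weights of $\mathcal S^{[K]}$. These are the variables of the difference-of-convex program in [23].

**Theorem 7.** *Let $\mathcal S$ have indicator leaves, and let $\mathcal D$ be the set of all complete assignments that it can generate. For almost every distribution $u$ on $\mathcal D$ there are $\delta_1,C_1>0$ and $q\in(0,1)$ with the following property. For every $K$, any run that starts from positive weights and has $L^{(k_1)}>L^*-\delta_1$ for some $k_1$ converges to a finite global maximizer $y^*$, and*

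$$\|y^{(k_1+k)}-y^*\|_\infty\le C_1q^k\qquad\text{for all }k\ge0.$$

On the success event of Theorem 5 or 6, the index $k_1$ can be chosen independently of $K$.

## 4 Examples

In both examples the root weights start equal, and the weight vectors of all other sum nodes are independent and uniform on their simplices. *Failure* means $\lim_kL^{(k)}<L^*$.

### 4.1 Sharpness of the Exponential Bound

For each of two Boolean variables, build a chain of $h$ binary sum nodes. One child of each node is the uniform leaf. The other is the next node of the chain or, at the end, the indicator of $X_n=1$. Let $\mathcal S_h$ be the product of the two chains, and let $b_n$ be the probability of reaching the indicator in chain $n$.

**Proposition 8.** *Let $u_{00}=2/3$ and $u_{11}=1/3$. If every copy starts with $b_1,b_2\le1/10$, then CCCP on $\mathcal S_h^{[K]}$ fails. The failure probability is at least $\max\{100^{-K},\,1-20K2^{-h}\}$.*

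Thus the exponential order in Theorem 5 is optimal, its hypothesis on $\sigma$ cannot be dropped, and copies of size $O(h)$ may require $K=\Omega(2^h)$. The case $h=1$ shows that Theorem 6 does not extend to arbitrary leaves.

### 4.2 Failure at Every Finite Width

**Proposition 9.** *Let $\mathcal S$ be factorized over three Boolean variables, and let $u$ be uniform on $\{000,110,101\}$. Condition 2 of Theorem 6 holds, but for an absolute constant $C$ and every $K\ge3$ the failure probability is at least $K^{-CK}$.*

## 5 Conclusion

On a wide mixture of randomly initialized copies of any SPN, CCCP attains the global maximum of the likelihood in the limit with high probability, at a rate independent of the width. For factorized copies, under the conditions of Theorem 6, any initial density suffices. We have not proved this last statement for deep copies or for all data. It also remains open to identify classes of networks and data for which polynomial width is enough.

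## Appendix A. CCCP on Mixing Measures

When $r$ and $P$ are understood, we write $\rho=\rho_r$, $g=g_r(P)$, $Q=P\rho/g$ and $P'=B_rP$.

**Proof of Lemma 1.** A tree with law $P_w$ can be drawn by choosing a child independently at every sum node and keeping what is reachable from the root. The graph is acyclic, so whether node $i$ is reached does not depend on the choice at $i$. Hence

$$P_w[ij]=w_{ij}P_w[i]. \tag{6}$$

Given $Q$, put $w'_{ij}=Q[ij]/Q[i]$, with arbitrary normalized weights where $Q[i]=0$. The marginals of $Q$ and of $P_{w'}$ obey the same recursion:

- the root has marginal one;
- an edge leaving a product node has the marginal of that node;
- a sum edge $ij$ has $w'_{ij}$ times the marginal of $i$;
- any node other than the root has the sum of the marginals of its incoming edges, because it has at most one parent in an induced tree.

The marginals therefore agree, by induction from the root. This proves existence.

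For $P\in\mathcal M$, we have $P(T)=0$ if $T$ contains a sum edge of marginal zero. Otherwise (6) gives $P(T)=\prod_{ij\in T}\big(P[ij]/\sum_{j'}P[ij']\big)$. Taking sum-edge marginals is thus a continuous injection on the compact set $\mathcal M$, and its inverse is continuous. This proves uniqueness and continuity of $\Pi$.

Both $Q$ and $\Pi Q$ are carried by the trees all of whose sum edges satisfy $Q[e]>0$. On these trees $\Pi Q>0$, so $Q\ll\Pi Q$. If $Q\ll P=P_w$, then $P$ is also positive on them, and

$$\log\frac{\Pi Q(T)}{P(T)}=\sum_{e\in T}\log\frac{w'_e}{w_e}.$$

The right side has the same expectation under $Q$ and $\Pi Q$, since their marginals agree. ∎

**Proof of Lemma 2.** By (1), for $P=P_w$,

$$w_e\frac{\partial g}{\partial w_e}=\sum_{T\ni e}P(T)\rho(T)=gP'[e]. \tag{7}$$

Hence (3) produces the weights constructed in the proof of Lemma 1, and it agrees with (4).

If $P(T)\ell_x(T)>0$, then $gP'(T)>0$ by Lemma 1. So $\Phi$ preserves $\Omega$. For continuous $\varphi$, the function $(r,P)\mapsto g_r(P)\varphi(B_rP)$ is jointly continuous. This follows from Lemma 1 where $g>0$, and from boundedness of $\varphi$ where $g=0$. Since $r(\mu)$ is continuous and $\mathcal M$ is compact, $\Phi$ is continuous.

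If $g>0$, then Jensen's inequality and Lemma 1 give

$$g_r(P')/g\ \ge\ \mathbb E_Q[P'/P]\ \ge\ e^{\mathrm{KL}(P'\|P)}\ \ge\ 1.$$

The case $g=0$ is trivial.

Finally, $p_x(\Phi\mu)=\int\sum_TgP'(T)\ell_x(T)\,d\mu$. Discard the terms with $P(T)\ell_x(T)=0$ and apply Jensen's inequality:

$$\log\frac{p_x(\Phi\mu)}{p_x(\mu)}\ge\frac1{p_x(\mu)}\int\sum_TP(T)\ell_x(T)\log\frac{gP'(T)}{P(T)}\,d\mu .$$

The integrands are bounded above, so we may multiply by $u_x$ and sum. Using Lemma 1,

$$L(\Phi\mu)-L(\mu)\ge\int g\,\mathbb E_Q\log\frac{gP'}P\,d\mu=\int g\,\mathbb E_{P'}\log\frac{gP'}P\,d\mu .$$

The last expression is the KL divergence between the probability measures $gP'(T)\,\mu(dP)$ and $P(T)\,\mu(dP)$. It is at least their squared Hellinger distance, which is $H(\mu)^2$. ∎

We record two consequences. By Cauchy–Schwarz,

$$\int\|gP'-P\|_1\,d\mu\le2H(\mu). \tag{8}$$

Also, every $p_x$ is bounded above by $\max_T\ell_x(T)$. On any set $\{L\ge\lambda\}$ the fitted values are therefore bounded away from zero, and $r$ and $\rho$ are bounded.

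## Appendix B. Progress Independent of the Width

Parameterize $\mathcal S^{[m+2]}$ by $\pi_a=s_a^2$ and $w_{a,e}=t_{a,e}^2$. The point $z=(s,t)$ ranges over a product $\mathbb S$ of unit spheres, one for each sum node. Let $\tilde p:\mathbb S\to\mathbb R^m$ be the polynomial map giving the fitted values. The function $\Lambda=\sum_xu_x\log\tilde p_x$ is analytic where $\tilde p>0$.

**Lemma 10.** *For each $\lambda$ there is $C_\lambda$ such that every $\mu\in\Omega$ with $L(\mu)\ge\lambda$ admits a point $z\in\mathbb S$ with $\tilde p(z)=p(\mu)$ and $\|\nabla\Lambda(z)\|\le C_\lambda H(\mu)$.*

**Proof.** Fix $r=r(\mu)$, put $\bar\rho=\max_T\rho(T)$, and define

$$\gamma(P)=(g-1)^2+\sum_{e:\,P[e]>0}\frac{(gP'[e]-P[e])^2}{P[e]},$$

where $e$ runs over sum edges. By (7), $gP'[e]$ is continuous in $P$ and at most $\bar\rho P[e]$. Hence $\gamma$ is continuous.

For any set $A$ of trees, the reverse triangle inequality gives

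$$\big(\sqrt{gP'(A)}-\sqrt{P(A)}\big)^2\le\sum_T\big(\sqrt{gP'(T)}-\sqrt{P(T)}\big)^2.$$

Apply this to the set of all trees and to each set $\{T\ni e\}$. For these sets $\sqrt{gP'(A)}+\sqrt{P(A)}\le(1+\sqrt{\bar\rho})\sqrt{P(A)}$, so

$$\int\gamma\,d\mu\le(D+1)(1+\sqrt{\bar\rho})^2H(\mu)^2. \tag{9}$$

Apply Carathéodory's theorem to the map $P\mapsto\big((\mathbb E_P\ell_x)_x,\gamma(P)\big)\in\mathbb R^{m+1}$. We obtain a measure $\sum_{a\le m+2}\pi_a\delta_{P_a}$ with the same fitted values as $\mu$, hence the same $r$, and the same integral of $\gamma$. Let $z\in\mathbb S$ represent it, and write $g_a=g_r(P_a)$.

The Euclidean gradient of $\Lambda$ at $z$ has components $2s_ag_a$ and $2\pi_at_{a,ij}\,\partial_{ij}g(w_a)$. The vector with components $2s_a$ and $2\pi_at_{a,ij}P_a[i]$ is normal to $\mathbb S$. Subtracting it and using (6) and (7), we get

$$\|\nabla\Lambda(z)\|^2\le4\sum_a\pi_a(g_a-1)^2+4\sum_a\pi_a^2\sum_{e:\,w_{a,e}>0}\frac{(g_aP_a'[e]-P_a[e])^2}{w_{a,e}}.$$

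A numerator vanishes when $P_a[e]=0$. Moreover $P_a[e]\le w_{a,e}$ and $\pi_a^2\le\pi_a$. The right side is therefore at most $4\sum_a\pi_a\gamma(P_a)=4\int\gamma\,d\mu$. Now use (9) and the boundedness of $\bar\rho$ on $\{L\ge\lambda\}$. ∎

**Proof of Proposition 3.** The set $\{\Lambda\ge\lambda\}$ is compact. Cover it by finitely many neighborhoods of its points $z_j$, on each of which the Łojasiewicz inequality holds. Put $\mathcal C=\{\Lambda(z_j)\}_j\cup\{L^*\}$. Since $\Lambda$ is bounded on the compact set, we may raise all exponents to a common value $\alpha/2\in(1/2,1)$ at the cost of a constant. Then $\|\nabla\Lambda\|^2\ge c'\operatorname{dist}(\Lambda,\mathcal C)^\alpha$ on $\{\Lambda\ge\lambda\}$. Lemma 10 completes the proof. ∎

**Proof of Corollary 4.** Write $L_k=L(\Phi^k\mu)$ and $H_k=H(\Phi^k\mu)$.

(a) Take $\lambda<L_0$. By (5), $L_k$ increases to a limit $L_\infty$ and $H_k\to0$. Proposition 3 forces $L_\infty\in\mathcal C$. With $d_k=L_\infty-L_k$, for all large $k$ we thus have

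$$d_k-d_{k+1}\ge H_k^2\ge c\,d_k^\alpha. \tag{10}$$

If some $d_k$ is zero, then $H_j=0$ for all $j\ge k$. Otherwise, for large $k$,

$$H_k\le\frac{d_k-d_{k+1}}{\sqrt c\,d_k^{\alpha/2}}\le\frac1{\sqrt c}\int_{d_{k+1}}^{d_k}s^{-\alpha/2}\,ds.$$

This is summable because $\alpha<2$.

(b) Take $\lambda=L^*-1$. Choose $\delta\in(0,1)$ smaller than half the distance from $L^*$ to the rest of $\mathcal C$. If $L_0>L^*-\delta$, then (10) holds for all $k$ with $d_k=L^*-L_k$. As long as $d_{k+1}>0$, it gives $\int_{d_{k+1}}^{d_k}s^{-\alpha}ds\ge c$. Summing yields $d_k\le((\alpha-1)ck)^{-\beta}$ with $\beta=1/(\alpha-1)>1$. ∎

## Appendix C. Convergence to the Global Maximum

For a law $\sigma'$ on $[0,1]\times\mathcal W$ with $\mathbb E_{\sigma'}\xi>0$, define a measure $\nu_{\sigma'}$ on $\mathcal M$ by

$$\int\varphi\,d\nu_{\sigma'}=\mathbb E_{\sigma'}[\xi\varphi(P_w)]\big/\mathbb E_{\sigma'}[\xi].$$

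The initial mixing measure of $\mathcal S^{[K]}$ is $\nu_{\hat\sigma_K}$. With $\delta$ from Corollary 4(b), let

$$\mathcal O_k=\{\sigma':\ \mathbb E_{\sigma'}\xi>0,\ \ \nu_{\sigma'}\in\Omega,\ \ L(\Phi^k\nu_{\sigma'})>L^*-\delta\}.$$

By Lemma 2, these sets are weakly open and increase with $k$.

**Proof of Theorem 5.** Let $R^*$ be the maximizer in the hypothesis, and let $\mathbf 1_T\in\mathcal M$ be the distribution concentrated on $T$. For each $T\in\operatorname{supp}R^*$, the point $\mathbf 1_T$ lies in the support of $\nu_\sigma$. Every instance has positive likelihood under one of these trees, so $\nu_\sigma\in\Omega$.

Put $\mu_k=\Phi^k\nu_\sigma$, with associated quantities $p_k,r_k,\rho_k,g_k$. By (8) and Corollary 4(a), $\sum_k\|p_{k+1}-p_k\|<\infty$. The fitted values are bounded away from zero, so $r_k\to r_\infty>0$ and $\sum_k\|\rho_{k+1}-\rho_k\|_\infty<\infty$.

We claim that $\rho_\infty(T)\le1$ for all $T\in\operatorname{supp}R^*$. Suppose instead that $\rho_\infty(T)=1+3\eta$ with $\eta>0$. Then $\ell_x(T)>0$ for some $x$, so $g_k(\mathbf 1_T)>0$ for every $k$. The map $B_{r_k}$ is therefore continuous at $\mathbf 1_T$, and it fixes this point. By (4) and induction, $\mathbf 1_T\in\operatorname{supp}\mu_k$ for every $k$.

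Choose $n$ with $\sum_{k\ge n}\|\rho_{k+1}-\rho_k\|_\infty<\eta$. The open set $U=\{P:g_n(P)>1+2\eta\}$ contains $\mathbf 1_T$, so $\mu_n(U)>0$. Along any trajectory $P_{k+1}=B_{r_k}P_k$, Lemma 2 gives

$$g_{k+1}(P_{k+1})\ge g_k(P_k)-\|\rho_{k+1}-\rho_k\|_\infty .$$

If $P_n\in U$, it follows that $g_k(P_k)>1+\eta$ for all $k\ge n$. Iterating (4),

$$1=\mu_{n+j}(\mathcal M)=\int\prod_{k=n}^{n+j-1}g_k(P_k)\,d\mu_n(P_n)\ge(1+\eta)^j\mu_n(U).$$

This is impossible for large $j$, which proves the claim.

Jensen's inequality now gives

$$L^*-\lim_kL(\mu_k)=\sum_xu_x\log\frac{\mathbb E_{R^*}\ell_x}{p_{\infty,x}}\le\log\mathbb E_{R^*}[\rho_\infty]\le0.$$

Hence $\sigma\in\mathcal O_{k_0}$ for some $k_0$. The complement of $\mathcal O_{k_0}$ is compact and does not contain $\sigma$, so the lower semicontinuous function $\mathrm{KL}(\cdot\|\sigma)$ has a positive infimum on it. Sanov's theorem gives $\Pr[\hat\sigma_K\notin\mathcal O_{k_0}]\le C'e^{-cK}$ for suitable $c,C'>0$ and all $K$. When $\hat\sigma_K\in\mathcal O_{k_0}$, Corollary 4(b) applies from iteration $k_0$ onward. ∎

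## Appendix D. Arbitrarily Concentrated Initializations

For a factorized network, the induced trees are the points of $\mathcal X$, and $\mathcal M$ is the set of product distributions. Let $\phi(x)\in\{0,1\}^D$ be the concatenated one-hot encoding of $x$. Since $w=\mathbb E_{P_w}\phi$, we identify $P_w$ with $w$. Extend $u$ and $r$ by zero outside $\mathcal D$. Then $L^*=\sum_xu_x\log u_x$ and $\rho_r=r$, and

$$B_r(w)=\frac{\sum_xr_xP_w(x)\phi(x)}{\sum_xr_xP_w(x)}.$$

This formula defines a smooth map on the subset of $\mathbb R^D$ where its denominator is nonzero. Its values lie in the affine hull $\mathcal E$ of $\phi(\mathcal D)$. Let $V$ be the direction space of $\mathcal E$.

Let $\mathcal A\subset\mathbb R^{\mathcal X}$ be the span of the coordinates of $\phi$; it contains the constants. Products of vectors in $\mathbb R^{\mathcal X}$ are taken entrywise. Call $w\in\mathcal W$ *flat for $r$* if

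$$\langle r-\mathbf 1,\ P_w\psi\psi'\rangle=0\qquad\text{for all }\psi,\psi'\in\mathcal A. \tag{11}$$

Write $\Sigma_P$ and $\Sigma_Q$ for the covariance matrices of $\phi$ under $P=P_w$ and $Q=rP/g$. Flatness is equivalent to the three conditions $g_r(w)=1$, $B_rw=w$ and $\Sigma_Q=\Sigma_P$.

**Lemma 11.** *Let $r_k\to r_\infty$, where all these vectors are positive on $\mathcal D$ and zero elsewhere. For almost every $w_0\in\mathcal W$, the following holds. If the sequence $w_{k+1}=B_{r_k}w_k$ converges to a point $z$ with $g_{r_\infty}(z)=1$, then $z$ is flat for $r_\infty$.*

**Proof.** *Step 1: the derivative.* Fix $w\in\mathcal W$ with $g_r(w)>0$. The tilted distribution proportional to $P_we^{\langle h,\phi\rangle}$ is again a product distribution. At $h=0$, its weight vector has derivative $\Sigma_P$, and the image of that vector under $B_r$ has derivative $\Sigma_Q$. Hence

$$dB_r(w)\,\Sigma_P=\Sigma_Q. \tag{12}$$

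The range of a covariance matrix is the direction space of the affine hull of the support. So $V_w:=\operatorname{range}\Sigma_P$ is the direction space of the smallest face of $\mathcal W$ containing $w$, and $\operatorname{range}\Sigma_Q\subseteq V\cap V_w$. On $V_w$ we have $dB_r(w)=\Sigma_Q\Sigma_P^+$, where $+$ denotes the pseudoinverse.

*Step 2: null sets have null preimages.* Let $O$ be the intersection of $\mathcal E$ with the relative interior of the smallest face of $\mathcal W$ containing $\phi(\mathcal D)$. It is open in $\mathcal E$.

Suppose that $w$ lies in $O$ or in the relative interior of $\mathcal W$. Then $Q$ has support $\mathcal D$. Consequently $B_rw\in O$, and $\Sigma_Q$ has range $V$ and kernel $V^\perp$. If $v\in V$ and $dB_r(w)v=0$, then $\Sigma_P^+v\perp V$. Thus $\langle v,\Sigma_P^+v\rangle=0$, and $v=0$ because $v\in V_w$. So $dB_r(w)$ maps $V$ bijectively onto $V$.

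For each $k\ge1$, the map $w_0\mapsto w_k$ is therefore a submersion from the relative interior of $\mathcal W$ to $\mathcal E$. Preimages of null sets under a submersion are null.

*Step 3: nonflat fixed points are unstable.* Call $z\in\mathcal W$ *bad* if $g_{r_\infty}(z)=1$ and $B_{r_\infty}z=z$, but $z$ is not flat. By continuity, any limit violating the lemma is bad.

At a bad point, $P$ and $Q$ have the same univariate marginals. The matrix $\Sigma_P$ is block diagonal, with one block per variable, and $\Sigma_Q$ has the same diagonal blocks. Hence $\operatorname{tr}(\Sigma_Q\Sigma_P^+)=\dim V_z$.

On $V_z$, the operator $\Sigma_Q\Sigma_P^+$ is similar to the symmetric operator $\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}$. Its eigenvalues average to one, and it is not the identity because $\Sigma_Q\ne\Sigma_P$. So it has an eigenvalue greater than one. A corresponding eigenvector lies in $\operatorname{range}\Sigma_Q\subseteq V$. Thus $G=dB_{r_\infty}(z)|_V$ has an eigenvalue greater than one.

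*Step 4: unstable points attract a null set.* Split $V=V^+\oplus V^-$ into the spectral subspaces of $G$ for eigenvalues of modulus greater than one and at most one. Choose norms and constants $1<a<b$ such that $\|Gv\|\ge b\|v\|$ on $V^+$ and $\|Gv\|\le a\|v\|$ on $V^-$. Give $V$ the maximum of the two norms, and put $\kappa=(a+b)/2>1$.

Since $B_{r_k}\to B_{r_\infty}$ in $C^1$ near $z$, there are a closed ball $U_z\subset\mathcal E$ around $z$ and an index $n_z\ge1$ such that $\|dB_{r_k}|_V-G\|\le(b-a)/2$ on $U_z$ for all $k\ge n_z$.

Fix $n\ge n_z$, and consider two trajectories that stay in $U_z$ from time $n$ onward. If their difference $v$ at time $n$ satisfies $\|v^+\|\ge\|v^-\|$, then their next difference $\tilde v$ satisfies

$$\|\tilde v^+\|\ge\kappa\|v^+\|\ge\|\tilde v^-\|.$$

This estimate can be iterated, and $U_z$ is bounded, so $v=0$. The set of positions at time $n$ whose trajectories stay in $U_z$ is therefore a closed set that meets each translate of $V^+$ in at most one point. By Fubini's theorem it is null in $\mathcal E$.

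Countably many of the interiors of the balls $U_z$ cover all bad points. A trajectory converging to a bad point eventually stays in one of these balls. By Step 2, its starting point belongs to a countable union of null sets. ∎

**Lemma 12.** *Let $\mathcal B$ be the set of positive vectors $u\in\mathbb R^{\mathcal X}$ that can be written as*

$$u=rp,\qquad p=\sum_{a=1}^J\pi_aP_{w_a},$$

*with $J\le|\mathcal X|+1$, all $\pi_a>0$, $r>0$, $r\ne\mathbf 1$, and every $w_a$ flat for $r$. Then $\mathcal B$ meets the probability simplex in a null subset $\mathcal N$ of the simplex.*

**Proof.** The $\pi_a$ are not normalized, so $\mathcal B$ is a cone. It suffices to prove that it is null in $\mathbb R^{\mathcal X}$. It is a finite union of projections of semialgebraic sets, one for each choice of $J$ and of the supports of the $w_a$. Suppose that one of these projections is not null. Then, on some open ball, we can choose $r,\pi_a,w_a$ as $C^1$ functions of $u$, with fixed supports. A dot will denote the derivative in an arbitrary direction $\dot u$.

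Put $q_a=\pi_aP_{w_a}$, and consider the linear subspace

$$Y(u)=\sum_aq_a\mathcal A\ \subseteq\ \mathbb R^{\mathcal X}.$$

Logarithmic differentiation on the fixed support gives $\dot q_a=q_a\psi_a$ for some $\psi_a\in\mathcal A$. Hence $\dot p\in Y$.

By (11), $\langle r-\mathbf 1,q_a\psi\rangle=0$ for every $\psi\in\mathcal A$. Differentiating this identity and using (11) again,

$$\langle\dot r,q_a\psi\rangle=-\langle r-\mathbf 1,q_a\psi_a\psi\rangle=0.$$

Hence $\dot r\in Y^\perp$.

Because $\dot u=p\dot r+r\dot p$, the linear map $\dot u\mapsto(\dot r,\dot p)$ is injective. Its target $Y^\perp\times Y$ has dimension $|\mathcal X|$, so it is bijective. In particular, $dr$ has range $Y^\perp$ and $dp$ has range $Y$. The two ranks are lower semicontinuous with constant sum, so they are locally constant.

By the constant rank theorem, $r$ and $p$ locally map onto $C^1$ submanifolds $\mathcal R$ and $\mathcal P$, with tangent spaces $Y^\perp$ and $Y$. The map $u\mapsto(r,p)$ is a local diffeomorphism to $\mathcal R\times\mathcal P$. Restrict it to the preimage of a small product neighborhood. There $Y=T_p\mathcal P$ depends only on $p$, while $Y=(T_r\mathcal R)^\perp$ depends only on $r$. Therefore $Y$ is constant.

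For fixed $\psi\in\mathcal A$, the vector $p(u)\psi$ lies in this constant subspace for all nearby $u$. Differentiating gives $\dot p\,\psi\in Y$. As $\dot p$ ranges over all of $Y$, the space $Y$ is closed under multiplication by elements of $\mathcal A$.

The indicator of any point of $\mathcal X$ is a product of $N$ elements of $\mathcal A$, and $Y$ contains the positive vector $p$. Thus $Y=\mathbb R^{\mathcal X}$. But $r-\mathbf 1\perp Y$, so $r=\mathbf 1$, a contradiction. ∎

**Proof of Theorem 6.** We first show that $L(\Phi^k\nu)\to L^*$ for every $\nu$ with a density on $\mathcal W$. Put $\mu_k=\Phi^k\nu$. As in Appendix C, $r_k$ converges to a vector $r_\infty$ that is positive on $\mathcal D$.

For a starting point $w_0$, let

$$w_{k+1}=B_{r_k}w_k,\qquad M_k=\prod_{j<k}g_{r_j}(w_j),\qquad Z_k=M_kP_{w_k}.$$

By (4), $\mu_k$ is the image of $M_k\,d\nu$ under $w_0\mapsto w_k$. Hence (8) gives

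$$\int\|Z_{k+1}-Z_k\|_1\,d\nu\le2H(\mu_k).$$

By Corollary 4(a), $Z_k$ converges $\nu$-almost everywhere and in $L^1(\nu)$. So does $M_k=\|Z_k\|_1$, and its limit satisfies $\int M_\infty\,d\nu=1$.

Almost everywhere on $\{M_\infty>0\}$, the points $w_k$ converge to some $w_\infty$, and

$$g_{r_\infty}(w_\infty)=\lim_kM_{k+1}/M_k=1.$$

By Lemma 11, $w_\infty$ is flat almost everywhere on this set. The limiting fitted distribution on $\mathcal X$ is

$$p_\infty=\int_{M_\infty>0}M_\infty P_{w_\infty}\,d\nu,\qquad\text{and it satisfies }u=r_\infty p_\infty.$$

The flat points form a compact set. By Carathéodory's theorem, $p_\infty$ is a mixture of at most $|\mathcal X|+1$ distributions $P_w$ with $w$ flat for $r_\infty$.

Under condition 1, Lemma 12 gives $r_\infty=\mathbf 1$, so $p_\infty=u$.

Under condition 2, take any flat $w$. By (11), $r_\infty P_w$ is a distribution supported in $\mathcal D$ with the same univariate and pairwise marginals as $P_w$. It is therefore a product distribution, and it equals $P_w$. Averaging over the mixture gives $u=r_\infty p_\infty=p_\infty$. In both cases $L(\mu_k)\to L^*$.

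Now fix $c>0$. Every law $\sigma'$ with $\mathrm{KL}(\sigma'\|\sigma)\le c+1$ is absolutely continuous with respect to $\sigma$. So $\mathbb E_{\sigma'}\xi>0$ and $\nu_{\sigma'}$ has a density. By the first part of the proof, $\sigma'\in\bigcup_k\mathcal O_k$.

These laws form a compact set, so they all lie in a single $\mathcal O_{k_0}$. Sanov's theorem gives $\Pr[\hat\sigma_K\notin\mathcal O_{k_0}]\le C'e^{-cK}$, and Corollary 4(b) finishes the proof. ∎

## Appendix E. Linear Convergence of the Weights

**Proof of Theorem 7.** Each tree $T$ generates one instance $x(T)\in\mathcal D$. Hence $\rho(T)=r_{x(T)}$, the fitted values form a distribution on $\mathcal D$, and $L^*-L=\mathrm{KL}(u\|p)$.

Regard the map $\tilde p$ of Appendix B as taking values in the hyperplane $\{\sum_xp_x=1\}$. It does not depend on $u$. By Sard's theorem, almost every positive $u$ is a regular value. Fix such a $u$.

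Since $\mathbb S$ is compact, the regular values form an open set, and $d\tilde p$ is uniformly surjective over a small closed neighborhood of $u$. Whenever $\tilde p(z)$ lies in that neighborhood,

$$\|\nabla\Lambda(z)\|=\|d\tilde p(z)^{\!\top}r\|\ge c_0\big(\max_xr_x-\min_xr_x\big)\ge c_0\|r-\mathbf 1\|_\infty$$

for some $c_0>0$. The last step uses $\sum_xp_xr_x=1$.

By Pinsker's inequality, $p(\mu)$ lies in this neighborhood if $L(\mu)>L^*-\delta_1$ and $\delta_1$ is small. Lemmas 2 and 10 then give a constant $c_1\in(0,1)$ with

$$L(\Phi\mu)-L(\mu)\ \ge\ c_1\|r-\mathbf 1\|_\infty^2\ \ge\ c_1\sum_xp_x(r_x-1)^2\ \ge\ c_1\big(L^*-L(\mu)\big).$$

The last step is the bound $\mathrm{KL}\le\chi^2$. With $q=\sqrt{1-c_1}$, we obtain

$$L^*-L^{(k_1+k)}\le\delta_1q^{2k},\qquad\|r^{(k_1+k)}-\mathbf 1\|_\infty\le\sqrt{\delta_1/c_1}\;q^k.$$

Decrease $\delta_1$ so that $\sqrt{\delta_1/c_1}\le1/2$.

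By (3), (6) and (7), one update multiplies a root weight by $\mathbb E_P[\rho]$ and an internal weight $w_{ij}$ by

$$\mathbb E_P[\rho\mid ij\in T]\,\big/\,\mathbb E_P[\rho\mid i\in T].$$

All these expectations lie between $\min_xr_x$ and $\max_xr_x$. The weights therefore stay positive, and

$$\|y^{(k_1+k+1)}-y^{(k_1+k)}\|_\infty\le4\|r^{(k_1+k)}-\mathbf 1\|_\infty\le2q^k.$$

Summing gives the stated bound with $C_1=2/(1-q)$. By continuity, the limit has log-likelihood $L^*$. ∎

## Appendix F. Details of the Examples

**Proof of Proposition 8.** A copy has

$$f(00)=\tfrac14(1-b_1)(1-b_2),\qquad f(11)=\tfrac14(1+b_1)(1+b_2).$$

Suppose that all copies have $b_1,b_2\le0.1$. Then $r_{11}\le4/3$, and every copy satisfies $g\ge\frac23(0.81)+\frac13(1.21)^{-1}\ge0.81$. By Lemma 1, the new value of $b_1$ is the probability under $Q$ of reaching the first indicator:

$$b_1'=\frac{r_{11}\,b_1(1+b_2)}{2g}\le0.91\,b_1.$$

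The same bound holds for $b_2$. By induction all these probabilities tend to zero, and $L^{(k)}\to-\log4$.

Mixing the uniform distribution with mass $t$ at $11$ gives log-likelihood

$$-\log4+\tfrac23\log(1-t)+\tfrac13\log(1+3t).$$

Its derivative at $t=0$ is $1/3$, so $L^*>-\log4$.

Initially the $2K$ numbers $b_n$ are independent, and each is a product of $h$ independent uniform variables. Each is at most $0.1$ with probability at least $0.1$. By Markov's inequality, each exceeds $0.1$ with probability at most $10\cdot2^{-h}$. Independence gives the first lower bound, and a union bound gives the second. ∎

**Proof of Proposition 9.** A distribution supported on two of the instances has two nonconstant variables, and one supported on all three has three. By the count in Section 3.4, neither is pairwise independent. So condition 2 holds.

Put $A=(64K)^3$ and $\eta=1/(2A)$. Consider the event that the three Bernoulli parameters of copy 1 start in $[1/4,3/4]$, while in every other copy the odds of each event $X_n=1$ start at most $\eta$. Its probability is at least $\frac18(\eta/2)^{3K}\ge K^{-CK}$.

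On this event $L^{(0)}\ge-\log(64K)$. Monotonicity then gives $p_x\ge1/A$ for every instance at every iteration, and hence $r_x/r_{000}\le A$. If a copy has odds $o_1,o_2,o_3\le\eta$, each of its updated odds is at most

$$\frac{r_{110}\,o_1o_2+r_{101}\,o_1o_3}{r_{000}}\le2A\eta^2=\eta.$$

Copies $2,\dots,K$ therefore always assign probability at most $\eta^2$ to each of $110$ and $101$.

Copy 1 is a product distribution, so it satisfies $f(111)f(100)=f(110)f(101)$. Consequently, at every iteration,

$$p_{111}\,p_{100}\ge(p_{110}-\eta^2)(p_{101}-\eta^2).$$

If $L^{(k)}\to L^*$, then $p\to u$ by Pinsker's inequality. The left side would tend to zero and the right side to $(1/3-\eta^2)^2>0$, a contradiction. ∎
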